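\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\cexp}[2]{\mathbb{E}_{#1}\left\{#2\right\}}
\newcommand{\bv}[1]{{\boldsymbol{#1}}}
\newcommand{\hist}{\mathcal{H}}

\begin{document}

\title{A Short Proof of Probability 1 Convergence\\ in Lyapunov Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The drift-plus-penalty condition bounds the expected time averages of penalty and backlog in a queueing network. Neely proved that the same bounds hold with probability 1 when the queue changes have bounded conditional fourth moments. We give a short proof of his theorem that needs no estimate on higher moments of the backlog. Discounting the given drift inequality produces one non-negative supermartingale, which controls both the peaks and the weighted sum of the backlog. The product of these two bounds gives the variance condition in the strong law for martingale differences. The proof uses only unconditional moments of the queue changes. It extends to moments of any order greater than two, and an example shows that order two is insufficient.
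\end{abstract}

\section{Introduction}

The drift-plus-penalty method controls a stochastic network by trading a penalty, such as power, against congestion \cite{now}. For a parameter $V>0$, it keeps the average penalty at most $O(1/V)$ above a target while the average backlog is $O(V)$. For expected time averages, these guarantees follow from a telescoping sum. Neely \cite[Theorem 2]{neely} showed that they also hold along almost every sample path, with the same constants and with no Markov assumption. This paper gives a simpler proof of that theorem in its full generality.

\subsection{On passing from expectations to sample paths}

Let $Q_k(t)$ be the backlog of queue $k$ on slot $t$, and let $d_k(t)$ be its change over that slot. The change in a quadratic Lyapunov function contains the product $Q_k(t)d_k(t)$. The difficulty is to prove a law of large numbers for this product, because its variance involves $Q_k(t)^2$, whereas the drift condition controls only the average of $|Q_k(t)|$.

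The proof in \cite{neely} resolves this by estimating higher moments. It first derives a negative drift for the norm of the backlog vector. It then expands the fourth power of the norm to bound the averaged third moments, and uses a summation lemma to obtain $\sum_t \expect{Q_k(t)^2}/t^2<\infty$. Two variance calculations and a generalized drift-plus-penalty theorem finish the argument. These steps occupy Theorems 5--7 and Appendices A--D of \cite{neely}. The journal version \cite{neely-journal} also uses the martingale strong law, and treats subquadratic Lyapunov functions as well. Our comparisons and theorem numbers refer to \cite{neely}.

Our observation is that the drift condition already gives enough information on each sample path. Up to arbitrarily small powers of $t$, it makes $|Q_k(t)|$ at most of order $\sqrt{t}$, and $\sum_{\tau<t}|Q_k(\tau)|$ at most of order $t$. Hence $\sum_{\tau<t}Q_k(\tau)^2$ is at most of order $t^{3/2}$, while the strong law tolerates any power below $t^2$. The spare room absorbs the factor $d_k(t)^2$. Lemmas \ref{lem:discount} and \ref{lem:product} make this precise without computing the drift of any other function of the backlog.

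\subsection{Related techniques}

The final step, which applies a martingale strong law to the drift-plus-penalty increments and telescopes, is taken from \cite{neely}. The discounted supermartingale in Lemma \ref{lem:discount} is a special case of the construction of Robbins and Siegmund \cite{robbins}. Almost sure growth bounds from drift conditions are developed in \cite[Section 3]{mvw}.

Weighted drift inequalities and Chow's martingale theorem \cite{chow} are also used by Lamberton and Pag\`es \cite{lamberton} to prove tightness of empirical measures of Euler schemes. In the abstract versions \cite[Theorem 7]{lemaire} and \cite[Theorem 2.3]{pages-rey}, the summability needed for Chow's theorem is a hypothesis. The step contributed here is Lemma \ref{lem:product}, which deduces this summability by multiplying the two conclusions of Lemma \ref{lem:discount}.

Other routes rely on stronger estimates for the backlog. When the moments of queue changes are bounded conditionally on the entire past, one can invoke the uniform moment bounds of Pemantle and Rosenthal \cite{pemantle}, but this moves the difficulty into their theorem. For bounded queue changes, Wei, Yu, and Neely \cite{wei} obtain finite time guarantees from exponential tail bounds. Neither kind of estimate is used below.

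\subsection{Paper Outline}

Section \ref{sec:theorem} states the theorem. Section \ref{sec:averages} recalls two textbook martingale results and proves the discounted drift lemma. Section \ref{sec:proof} completes the proof and then weakens the moment assumption. Section \ref{sec:applications} specializes to queueing networks. The appendix contains the counterexample, which is not needed for the proof.

\section{The Drift-Plus-Penalty Theorem} \label{sec:theorem}

For slots $t\in\{0,1,2,\ldots\}$, consider a backlog vector $\bv{Q}(t)=(Q_1(t),\ldots,Q_K(t))$ and a penalty $p(t)$. All of these variables are real valued and may be negative. The \emph{history} $\hist(t)$ is the $\sigma$-field generated by $\bv{Q}(0),\ldots,\bv{Q}(t)$ and $p(0),\ldots,p(t-1)$. We write $\cexp{t}{\cdot}$ for $\expect{\cdot\,|\hist(t)}$, and ``w.p.1'' for ``with probability 1.'' Fix weights $w_k>0$ and define:
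\[
L(t)\triangleq\frac12\sum_{k=1}^K w_kQ_k(t)^2,\qquad
S(t)\triangleq\sum_{k=1}^K|Q_k(t)|,\qquad
d_k(t)\triangleq Q_k(t+1)-Q_k(t).
\]
The \emph{drift} is $\Delta(t)\triangleq\cexp{t}{L(t+1)}-L(t)$, which is well defined because $L(t+1)\geq0$. The \emph{drift-plus-penalty condition}, with finite constants $B$, $p^*$, $V\geq0$, and $\epsilon>0$, requires that for all $t$:
\begin{equation}\label{eq:dpp}
\Delta(t)+V\cexp{t}{p(t)}\leq B+Vp^*-\epsilon S(t).
\end{equation}
Time averages are denoted by $\overline{p}(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}p(\tau)$ and $\overline{S}(t)\triangleq\frac1t\sum_{\tau=0}^{t-1}S(\tau)$.

\subsection{Main Result}

We use the following \emph{boundedness assumptions}, where $p_{min}$ and $D$ are finite constants:
\begin{itemize}
\item Each $p(t)$ is square integrable, and:
\begin{equation}\label{eq:p-moment}
\sum_{t=1}^\infty\frac{\expect{p(t)^2}}{t^2}<\infty.
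\end{equation}
\item For all $t$:
\begin{equation}\label{eq:p-min}
\cexp{t}{p(t)}\geq p_{min}.
\end{equation}
\item For all $t$ and $k$:
\begin{equation}\label{eq:d-moment}
\expect{d_k(t)^4}\leq D.
\end{equation}
\end{itemize}

\begin{thm}\label{thm:main} (Lyapunov Optimization with Probability 1)
Suppose that (\ref{eq:dpp})--(\ref{eq:d-moment}) hold with $V\geq0$ and $\epsilon>0$, and that $\bv{Q}(0)$ is finite with probability 1. Then the following hold with probability 1.

(a) If $V>0$, then:
\[
\limsup_{t\to\infty}\overline{p}(t)\leq p^*+\frac BV.
\]

(b) The backlog satisfies:
\[
\limsup_{t\to\infty}\overline{S}(t)
\leq\limsup_{t\to\infty}\frac{B+V(p^*-\overline{p}(t))}{\epsilon}
\leq\frac{B+V(p^*-p_{min})}{\epsilon}.
\]

(c) Every queue is \emph{rate stable}, that is, $Q_k(t)/t\to0$ for all $k$.
\end{thm}

Theorem 2 of \cite{neely} assumes $\expect{d_k(t)^4|\bv{Q}(t)}\leq D$, which implies (\ref{eq:d-moment}). Its other hypotheses are the same as ours. Thus Theorem \ref{thm:main} contains that result, including the case $V=0$. The first inequality in (b) is the refined backlog bound obtained in the course of the proof in \cite{neely}.

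\section{Convergence of Time Averages}\label{sec:averages}

\subsection{Two Classical Martingale Results}

The first result we use is Doob's theorem that a non-negative supermartingale converges to a finite limit with probability 1 \cite[Chapter 11]{williams}. In particular, almost all of its sample paths are bounded. The second is the strong law with conditional second moments.

\begin{thm}\label{thm:slln} (Strong Law for Martingale Differences \cite{chow}, \cite[Theorem 2.18]{hall})
For each $t$, let $X(t)$ be integrable and $\hist(t+1)$-measurable. Suppose that:
\begin{equation}\label{eq:variance}
\sum_{t=1}^\infty\frac{\cexp{t}{X(t)^2}}{t^2}<\infty\quad(w.p.1).
\end{equation}
Then:
\begin{equation}\label{eq:slln}
\lim_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}\big[X(\tau)-\cexp{\tau}{X(\tau)}\big]=0\quad(w.p.1).
\end{equation}
\end{thm}

A series of non-negative terms with finite expected sum is finite with probability 1. Hence (\ref{eq:variance}) holds whenever $\sum_t\expect{X(t)^2}/t^2<\infty$. This special case is the Kolmogorov law used in \cite{neely}, and the two forms differ only by a stopping argument.\footnote{Multiply $X(t)$ by the $\hist(t)$-measurable indicator of the event $\{\sum_{\tau=1}^t\cexp{\tau}{X(\tau)^2}/\tau^2\leq n\}$. The resulting process $X_n(t)$ satisfies $\sum_{t\geq1}\expect{X_n(t)^2}/t^2\leq n$, so the Kolmogorov law applies to it. Under (\ref{eq:variance}), almost every path has an integer $n$ for which all of the indicators equal 1.}

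\subsection{A Discounted Drift Lemma}

\begin{lem}\label{lem:discount}
Suppose that $\expect{L(0)}<\infty$ and that $\Delta(t)\leq C-\epsilon S(t)$ for all $t$, with constants $C\geq0$ and $\epsilon>0$. Then for each $\gamma>1$ and each $k$:
\begin{equation}\label{eq:two-bounds}
\sup_{t\geq1}\frac{Q_k(t)^2}{t^\gamma}<\infty
\qquad\mbox{and}\qquad
\sum_{t=1}^\infty\frac{|Q_k(t)|}{t^\gamma}<\infty\qquad(w.p.1).
\end{equation}
\end{lem}

\begin{IEEEproof}
By induction $\expect{L(t)}\leq\expect{L(0)}+Ct$, so $L(t)$ and $S(t)$ are integrable. For $t\geq1$ define:
\[
Y(t)\triangleq\frac{L(t)}{t^\gamma}+\sum_{\tau=0}^{t-1}\frac{\epsilon S(\tau)}{(\tau+1)^\gamma}+\sum_{\tau=t}^\infty\frac{C}{(\tau+1)^\gamma}.
\]
Since $L(t)/t^\gamma\geq L(t)/(t+1)^\gamma$, we have:
\[
\cexp{t}{Y(t+1)}-Y(t)\leq\frac{\Delta(t)+\epsilon S(t)-C}{(t+1)^\gamma}\leq0.
\]
Thus $Y(t)$ is a non-negative supermartingale, and $\sup_tY(t)<\infty$ with probability 1. Its three terms are non-negative, so each is bounded. The first term gives the first claim. The second term gives the second claim, because $\tau+1\leq2\tau$ for $\tau\geq1$.
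\end{IEEEproof}

\section{The Sample Path Bounds --- Proving Theorem \ref{thm:main}}\label{sec:proof}

We may assume that $L(0)$ is bounded. Indeed, condition on the event $A_n\triangleq\{L(0)\leq n\}$, with $n$ large enough that $Pr[A_n]>0$. Since $A_n\in\hist(0)$, this preserves (\ref{eq:dpp}) and (\ref{eq:p-min}). It multiplies the expectations in (\ref{eq:p-moment}) and (\ref{eq:d-moment}) by at most $1/Pr[A_n]$. The conclusions do not involve $D$, and $Pr[A_n]\to1$, so it suffices to prove them given each $A_n$.

By (\ref{eq:dpp}) and (\ref{eq:p-min}), Lemma \ref{lem:discount} now applies with $C=\max[B+V(p^*-p_{min}),0]$. We use it with $\gamma=8/7$.

\begin{lem}\label{lem:product}
For each $k$, the process $X(t)=Q_k(t)d_k(t)$ satisfies (\ref{eq:variance}).
\end{lem}

\begin{IEEEproof}
For real $q$ and $d$ we have $|q|^{1/2}d^2\leq|q|+d^4$, and so $q^2d^2\leq|q|^{3/2}(|q|+d^4)$. Since $Q_k(t)$ is $\hist(t)$-measurable and $\frac34\cdot\frac87+\frac87=2$, it follows that:
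\begin{equation}\label{eq:key}
\frac{\cexp{t}{Q_k(t)^2d_k(t)^2}}{t^2}
\leq\left(\frac{Q_k(t)^2}{t^{8/7}}\right)^{3/4}
\left(\frac{|Q_k(t)|}{t^{8/7}}+\frac{\cexp{t}{d_k(t)^4}}{t^{8/7}}\right).
\end{equation}
With probability 1, the first factor is bounded, by (\ref{eq:two-bounds}). The second factor is summable with probability 1: its first term is summable by (\ref{eq:two-bounds}), and its second term has expected sum at most $D\sum_tt^{-8/7}<\infty$.
\end{IEEEproof}

\subsection{Completing the Proof of Theorem \ref{thm:main}}

The processes $p(t)$, $d_k(t)^2$, and $Q_k(t)d_k(t)$ are integrable and $\hist(t+1)$-measurable. They satisfy (\ref{eq:variance}) by (\ref{eq:p-moment}), (\ref{eq:d-moment}), and Lemma \ref{lem:product}, respectively. Hence (\ref{eq:slln}) holds for each of them, and also for the linear combination:
\[
X(t)\triangleq\sum_{k=1}^Kw_k\left[Q_k(t)d_k(t)+\tfrac12d_k(t)^2\right]+Vp(t)=L(t+1)-L(t)+Vp(t).
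\]
Condition (\ref{eq:dpp}) says that $\cexp{t}{X(t)}\leq B+Vp^*-\epsilon S(t)$. Substituting this in (\ref{eq:slln}) and telescoping gives:
\[
\frac{L(t)-L(0)}{t}+V\overline{p}(t)\leq B+Vp^*-\epsilon\overline{S}(t)+o(1)\quad(w.p.1).
\]
Since $L(t)\geq0$ and $L(0)/t\to0$, we obtain:
\begin{equation}\label{eq:joint}
V\overline{p}(t)+\epsilon\overline{S}(t)\leq B+Vp^*+o(1)\quad(w.p.1).
\end{equation}
Dropping $\epsilon\overline{S}(t)\geq0$ proves (a). Solving (\ref{eq:joint}) for $\overline{S}(t)$ proves the first inequality in (b). The second holds because (\ref{eq:slln}) for $p(t)$, together with (\ref{eq:p-min}), gives $\liminf_{t\to\infty}\overline{p}(t)\geq p_{min}$. Finally, (\ref{eq:two-bounds}) gives $Q_k(t)=O(t^{4/7})$ with probability 1, which proves (c). The proof of Theorem \ref{thm:main} is complete.

\subsection{Variations on Theorem \ref{thm:main}}

Changing the exponents in (\ref{eq:key}) weakens the moment assumption further.

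\begin{thm}\label{thm:r} (Moments of Order Greater than Two)
Theorem \ref{thm:main} remains true if (\ref{eq:d-moment}) is replaced by the assumption that, for some $r>2$, we have $\expect{|d_k(t)|^r}\leq D$ for all $t$ and $k$.
\end{thm}

\begin{IEEEproof}
By Jensen's inequality we may assume $2<r\leq4$. The reduction to bounded $L(0)$ is unchanged, and only (\ref{eq:slln}) for $d_k(t)^2$ and $Q_k(t)d_k(t)$ needs to be checked again.

For $d_k(t)^2$ we use the general form of Theorem \ref{thm:slln}: for any $\rho\in[1,2]$, condition (\ref{eq:variance}) may be replaced by $\sum_t\cexp{t}{|X(t)|^\rho}/t^\rho<\infty$ with probability 1 \cite[Theorem 2.18]{hall}. With $\rho=r/2$, this series has expectation at most $D\sum_tt^{-r/2}<\infty$.

For $Q_k(t)d_k(t)$, put $\theta=\frac12+\frac1r<1$ and $\gamma=2/(1+\theta)>1$. The weighted arithmetic-geometric mean inequality gives $|q|^{1-2/r}d^2\leq|q|+|d|^r$. Therefore:
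\[
\frac{\cexp{t}{Q_k(t)^2d_k(t)^2}}{t^2}
\leq\left(\frac{Q_k(t)^2}{t^\gamma}\right)^{\theta}
\left(\frac{|Q_k(t)|}{t^\gamma}+\frac{\cexp{t}{|d_k(t)|^r}}{t^\gamma}\right).
\]
As in Lemma \ref{lem:product}, the first factor is bounded and the second is summable with probability 1. Theorem \ref{thm:slln} then applies.
\end{IEEEproof}

The appendix shows that the penalty and backlog bounds can both fail when $r=2$. The same threshold appears in \cite{pemantle} for the different question of whether the expected backlog is bounded uniformly in time.

\section{Applications}\label{sec:applications}

Consider the network model of \cite[Section V]{neely}, with arrivals $a_k(t)$, service $b_k(t)$, and penalties $y_0(t),\ldots,y_M(t)$. The actual and virtual queues start from finite non-negative values and evolve by:
\[
Q_k(t+1)=\max[Q_k(t)-b_k(t)+a_k(t),0],\qquad Z_m(t+1)=\max[Z_m(t)+y_m(t),0]
\]
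for $1\leq k\leq K$ and $1\leq m\leq M$. Suppose that the controller satisfies (\ref{eq:dpp}) for the combined queue vector, with $p(t)=y_0(t)$. This is verified in \cite{neely} for the drift-plus-penalty algorithm under i.i.d.\ network states and a Slater condition. Suppose also that $y_0(t)$ is bounded below by a constant and has uniformly bounded second moments.

The queue changes are at most $|a_k(t)-b_k(t)|$ and $|y_m(t)|$ in magnitude. If these variables have uniformly bounded moments of some order $r>2$, then Theorem \ref{thm:r} gives the penalty and backlog bounds with probability 1. Moreover, $\sum_{\tau=0}^{t-1}y_m(\tau)\leq Z_m(t)-Z_m(0)$, so rate stability of $Z_m(t)$ gives:
\[
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^{t-1}y_m(\tau)\leq0\quad(w.p.1)\qquad\forall m\in\{1,\ldots,M\}.
\]

\section{Conclusions}

The probability 1 drift-plus-penalty theorem follows from one discounted supermartingale, the elementary inequality (\ref{eq:key}), and the strong law for martingale differences. Higher moments of the backlog play no role. As a result, the conditional fourth moment assumption on queue changes can be relaxed to an unconditional moment bound of any order greater than two.

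\section*{Appendix --- Second Moments Are Not Enough}

The example uses rare large jumps whose probabilities are not summable, a familiar device (compare \cite[Section V-B]{stability}). Take one queue, with $Q(0)=0$, $L(t)=Q(t)^2$, and $p(t)=Q(t)$. Define:
\[
h(t)\triangleq\left\lceil\sqrt{(t+2)\log(t+2)}\right\rceil.
\]
If $Q(t)\geq1$, set $Q(t+1)=Q(t)-1$. If $Q(t)=0$, let the queue jump to $Q(t+1)=h(t)$ with conditional probability $1/h(t)^2$, and remain at $0$ otherwise. In both cases:
\[
\cexp{t}{(Q(t+1)-Q(t))^2}=1,\qquad\Delta(t)=1-2Q(t).
\]
Hence (\ref{eq:dpp}) and (\ref{eq:p-min}) hold with $B=V=\epsilon=1$ and $p^*=p_{min}=0$.

To check (\ref{eq:p-moment}), note that if $Q(t)>0$, then the latest jump occurred on a slot $\tau$ with $t-h(t)\leq\tau<t$, and $Q(t)\leq h(\tau)$. A jump on slot $\tau$ has probability at most $1/h(\tau)^2$, so each such slot contributes at most 1 to $\expect{Q(t)^2}$. Thus $\expect{p(t)^2}\leq h(t)$, and $\sum_th(t)/t^2<\infty$.

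The queue returns to $0$ after every jump. Since $\sum_t1/h(t)^2=\infty$, we have $\prod_{t\geq s}(1-1/h(t)^2)=0$ for every $s$, so the probability that it eventually stays at $0$ is zero. There are therefore infinitely many jumps with probability 1. A jump on slot $\tau$ is followed by the backlogs $h(\tau),h(\tau)-1,\ldots,1$, and so:
\[
\overline{S}(\tau+h(\tau)+1)\geq\frac{h(\tau)^2}{2(\tau+h(\tau)+1)}.
\]
The right side tends to infinity with $\tau$. Hence $\limsup_{t\to\infty}\overline{p}(t)=\limsup_{t\to\infty}\overline{S}(t)=\infty$ with probability 1.

\end{document}
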